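\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\stb}{\prob{Strong $T$-Backdoor}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Dichotomies for Backdoors to Composite Classes of Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A strong backdoor of a CSP instance is a set of variables all of whose assignments move the instance into a given target class. We consider composite target classes, which are built from polymorphisms by unions and intersections, and constraints given as tables over unbounded domains. For such a class, recognizable in polynomial time, Carbonnel, Cooper and Hebrard showed that a finite Helly number makes backdoor detection FPT in $k+r$, the backdoor size plus the arity. They asked whether the remaining classes are hard. We prove that all of them are coW[1]-hard, so the Helly property is the exact boundary of tractability unless FPT = W[1]. One of these classes is coW[1]-complete, whereas the idempotent ones are A[2]-hard when large obstructions of bounded arity can be built in polynomial time. For classes recognizable in polynomial time we also obtain a dichotomy for the parameter $r$: detection is FPT if backdoors are closed under intersection, and NP-hard at some fixed arity otherwise.
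\end{abstract}

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) can lie outside every known tractable class and still be very close to one. Williams, Gomes and Selman~\cite{wgs} measure this distance by the size of a \emph{strong backdoor}, a set of variables whose instantiation always leaves an instance of the class. Over a domain of size $d$, a backdoor of size $k$ replaces the instance by $d^k$ easy ones. All backdoors in this paper are strong.

To use a backdoor one has to find it. Carbonnel, Cooper and Hebrard~\cite{cch} studied this task for \emph{composite} classes of constraint languages. For idempotent tractable classes they proved hardness when the parameter is either $k$ or the maximum arity $r$. For the parameter $k+r$ they gave an FPT algorithm, provided that the class is recognizable in polynomial time and has a finite \emph{Helly number}. This means that its obstructions, the minimal languages outside the class, have boundedly many relations. They proved a converse for classes that are idempotent, value-renamable and domain-decomposable, and asked in~\cite[Section~4]{cch} whether detection is W[1]-hard for every tractable composite class with infinite Helly number. We settle this question. Our contributions are as follows.

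\begin{itemize}
\item Our main result is that detection is coW[1]-hard in $k+r$ for \emph{every} composite class with decidable membership and infinite Helly number, even if we only ask for an approximation (Theorem~\ref{thm:main}). Hence, unless FPT = W[1], a composite class recognizable in polynomial time admits FPT detection in $k+r$ if and only if its Helly number is finite.

\item We show that coW[1] is the right lower bound, by giving a tractable idempotent class for which detection is coW[1]-complete (Theorem~\ref{thm:complete}). For decidable classes, the question of~\cite{cch} thus has a positive answer under Turing reductions, and under many-one reductions it is equivalent to W[1] = coW[1]. The lower bound rises to A[2] for idempotent classes that are recognizable in polynomial time and have polynomial-time constructible large obstructions of bounded arity (Theorem~\ref{thm:a2}).

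\item We classify the composite classes recognizable in polynomial time for the parameter $r$ alone (Theorem~\ref{thm:arity}). We also identify non-idempotent classes for which $r$ can be removed from the parameter $k+r$ (Proposition~\ref{prp:perm}).
\end{itemize}

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:general} introduces the construction shared by our reductions and treats the parameter $r$. Section~\ref{sec:helly} is devoted to the Helly dichotomy, and Section~\ref{sec:related} compares our results with earlier ones.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Constraint satisfaction problems} We write $[n]=\{1,\ldots,n\}$. A \emph{relation} of arity $\rho\geq 0$ is a finite subset of $\N^\rho$, and a \emph{language} is a finite set of relations. An instance $I=(X,D,C)$ has variables $X$, a nonempty finite domain $D\subseteq\N$, and constraints $(S,R)\in C$, where the scope $S$ is a tuple of distinct variables and $R\subseteq D^{|S|}$. Each constraint lists its tuples, with values in binary, and $N$ denotes the size of the instance. The language of $I$ is the set of its relations. In our constructions $D$ consists of the values that are used.

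Let $\tau$ assign values to some variables. The \emph{residual} $R[\tau]$ of a constraint $(S,R)$ is obtained by keeping the tuples that agree with $\tau$ and deleting the assigned columns. Doing so for all constraints gives the instance $I[\tau]$.

\medskip
\noindent\textbf{Composite classes} An operation $f:\N^a\to\N$, $a\geq1$, \emph{preserves} $R$ if applying it coordinatewise to tuples of $R$ always gives a tuple of $R$. Let $T_f$ be the class of languages all of whose relations are preserved by $f$. Following~\cite{cch}, an intersection of classes $T_f$ is \emph{simple}, and a nonempty union of simple classes is \emph{composite}. Both may range over infinite families. The class is \emph{idempotent} if all the operations can be chosen to satisfy $f(x,\ldots,x)=x$. It is \emph{tractable} if CSP($\Gamma$) is in P for each of its languages $\Gamma$. The following facts are standard~\cite{jcg}.

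\begin{lemma}
\label{lem:closure}
Let $T$ be composite and $\Gamma\in T$. Every sublanguage of $\Gamma$ is in $T$. Moreover, $\Gamma\cup\{R\}\in T$ in each of the following cases:
\begin{itemize}
\item $R$ is empty or has arity $0$;
\item $R$ is obtained from relations of $\Gamma$ by products, intersections, projections and duplication of columns;
\item $T$ is idempotent, and $R$ has one tuple or is a residual of a relation of $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Every operation that preserves all relations of $\Gamma$ also preserves $R$, provided in the last case that it is idempotent.\qed
\end{proof}

An \emph{obstruction} is a language outside $T$ whose proper sublanguages are all in $T$. Its relations are nonempty and have positive arity. The \emph{Helly number} $h(T)$ is the least $h\geq1$ such that all obstructions have at most $h$ relations, or $\infty$ if there is no such $h$. This is the notion of~\cite{cch} applied to finite languages, which are the only ones that occur in instances. We define $h_\rho(T)$ in the same way from the obstructions whose relations have arity at most $\rho$.

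\medskip
\noindent\textbf{Strong backdoors} A set $B\subseteq X$ is a \emph{backdoor} of $I$ to $T$ if the language of $I[\tau]$ is in $T$ for every $\tau:B\to D$. We may equally let $\tau$ take values in $\N$, since a value outside $D$ only empties the constraints on that variable. For a fixed class $T$, we study the following problem.

\medskip
\noindent\stb: Decide, for an instance $I$ and an integer $k$, whether some set of at most $k$ variables is a backdoor of $I$ to $T$.

\medskip
\noindent\textbf{Parameterized complexity} A problem with parameter $k$ is FPT if it can be solved in time $f(k)N^{O(1)}$ with $f$ computable. Unless stated otherwise, hardness for a parameterized class refers to many-one FPT-reductions. The class coW[1] consists of the complements of the problems in W[1]. A coW[1]-hard problem is therefore W[1]-hard under Turing FPT-reductions, and is not FPT unless FPT = W[1]. The class A[2] contains both W[2] and coW[1]. We use three results from the monograph of Flum and Grohe~\cite{fg}.
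\begin{itemize}
\item \prob{Clique}, parameterized by the size of the clique, is W[1]-complete.
\item Deciding whether a finite relational structure satisfies an existential first-order sentence is in W[1], the parameter being the length of the sentence.
\item \prob{Clique Dominating Set} is A[2]-complete. It asks, for a graph and parameters $\kappa,\ell$, whether there is a set $H$ of at most $\kappa$ vertices such that every clique of size $\ell$ has a vertex dominated by a vertex of $H$.
\end{itemize}
It will not matter whether a vertex is considered to dominate itself.

\section{General Hardness}
\label{sec:general}

\subsection{Guarded instances}

An arbitrary composite class need not survive the renaming of values or the addition of constants, so gadgets that rely on these operations are not available. Our reductions leave the relations of interest unchanged and only switch them on and off.

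An instance is \emph{guarded} if its variables are split into \emph{selectors} $Z$ and ordinary variables $Y$, and every constraint has the form $((S,S'),G\times R)$ with $S$ in $Z$ and $S'$ in $Y$. We then say that $R$ is \emph{placed} on $S'$ under the \emph{guard} $(S,G)$. The trivial guard has an empty scope and is always satisfied. For $\alpha:Z\to\N$, let $I_\alpha$ be the instance on $Y$ formed by the constraints $(S',R)$ whose guards are satisfied by $\alpha$.

\begin{lemma}
\label{lem:guard}
Let $T$ be composite and let $I$ be a guarded instance.
\begin{enumerate}
\item[(a)] If $B\subseteq Y$ is a backdoor of every $I_\alpha$, then $B\cup Z$ is a backdoor of $I$.
\item[(b)] If $B$ is a backdoor of $I$, then $B\cap Y$ is a backdoor of every $I_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assigning $\alpha$ to $Z$ and $\tau$ to $B$ leaves $I_\alpha[\tau]$ together with some empty relations.

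(b) Fix $\alpha$ and an assignment $\tau$ of $B\cap Y$. Let $\beta$ be the restriction of $\alpha$ to $B\cap Z$. The language of $I[\beta\cup\tau]$ is in $T$. A constraint whose guard is satisfied by $\alpha$ has the residual $G[\beta]\times R[\tau]$, and $G[\beta]$ is nonempty. Hence $R[\tau]$ is a projection of this residual. By Lemma~\ref{lem:closure}, the language of $I_\alpha[\tau]$ is in $T$.\qed
\end{proof}

Part (b) does not assume that $Z\subseteq B$, so we never have to force the selectors into the backdoor.

\subsection{A dichotomy when the parameter is the arity}

We call $T$ \emph{intersective} if, in every instance, the intersection of two backdoors is a backdoor.

\begin{example}
Let $f$ be a unary operation with $f\circ f=f$, for instance a constant.\footnote{A commented-out passage in the arXiv source of~\cite{cch} states, without proof, that detection is in P for constant operations.} A set $B$ is a backdoor to $T_f$ exactly when applying $f$ to the coordinates outside $B$ maps the relation of each constraint into itself. Composing the maps for $B_1$ and $B_2$ gives the map for $B_1\cap B_2$, so $T_f$ is intersective.
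\end{example}

For a Boolean relation $\Phi$, the problem \prob{Min Ones}($\Phi$) asks whether a conjunction of $\Phi$-constraints, in which variables may be repeated, has a solution with at most $\kappa$ ones. Khanna et al.~\cite{kstw} proved that it is NP-complete unless $\Phi$ contains the all-zero tuple, is closed under coordinatewise minimum, or is definable by a conjunction of constraints $x=0$, $x=1$, $x=y$ and $x\neq y$. See~\cite[Theorem~1]{kw} for this formulation.

\begin{theorem}
\label{thm:arity}
Let $T$ be a composite class. If $T$ is intersective and recognizable in polynomial time, then \stb\ can be solved in time $2^rN^{O(1)}$. If $T$ is not intersective, then \stb\ is NP-hard on instances of some fixed arity.
\end{theorem}

\begin{proof}
Suppose that $T$ is intersective. Then $h(T)=1$. Indeed, if we put the relations of a larger obstruction on disjoint scopes, each scope would be a backdoor and the empty set would not. Thus $B$ is a backdoor if and only if, for each constraint $(S,R)$, the set $B\cap S$ is a \emph{local} backdoor, that is, a backdoor of this constraint alone. The local backdoors can be listed in time $2^rN^{O(1)}$, because only restrictions of tuples give nonempty residuals. They include $S$ and are closed under intersection.

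Start with $B=\emptyset$. While $B\cap S$ is not a local backdoor for some constraint, add to $B$ the least local backdoor of that constraint containing $B\cap S$. The set $B$ grows at each step and remains inside every backdoor. It therefore ends as the minimum backdoor.

Now suppose that some instance has two backdoors whose intersection is not one. Apply an assignment of the intersection that leaves a language outside $T$. We obtain a fixed instance $J$, with $q$ variables, that has two disjoint backdoors although $\emptyset$ is not a backdoor. Let $\Phi\subseteq\{0,1\}^q$ consist of the characteristic vectors of the backdoors of $J$. It does not contain the all-zero tuple and is not closed under minimum. It contains the all-one tuple, so a definition of the third kind could use only $x=1$ and $x=y$, which would make it closed under minimum. Hence \prob{Min Ones}($\Phi$) is NP-hard.

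Take an instance of this problem with variables $V$ and budget $\kappa\leq|V|$. Put $L=q(\kappa+2)$ and $k=L\kappa+1$. Create one selector $z$ and $L$ ordinary copies of each $v\in V$. For each constraint $\Phi(v_1,\ldots,v_q)$ and each choice of pairwise distinct copies of $v_1,\ldots,v_q$, choose a new integer $e$ and place the constraints of $J$ on these copies under the guard $z=e$. This takes polynomial time, and the arity is at most $q+1$.

Given a solution with at most $\kappa$ ones, take $z$ and all copies of the true variables. By Lemma~\ref{lem:guard}(a) this is a backdoor, and it has size at most $k$.

Conversely, let $B$ be a backdoor of size at most $k$. Set $v$ to $0$ if at least $q$ of its copies are outside $B$, and to $1$ otherwise. In the second case at least $L-q+1\geq q$ copies are in $B$. For each constraint we can therefore choose distinct copies whose membership in $B$ matches the values of its variables. By Lemma~\ref{lem:guard}(b), the constraint is satisfied. Finally, $\kappa+1$ true variables would give
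\[
|B|\geq(\kappa+1)(L-q+1)=L\kappa+q+\kappa+1>k,
\]
so the solution has at most $\kappa$ ones.\qed
\end{proof}

Among tractable classes, the easy case can only occur when all instances without an empty constraint are solved by one and the same constant assignment.

\begin{corollary}
\label{cor:const}
Assume P $\neq$ NP. Let $T$ be a tractable composite class that is not contained in $T_c$ for any constant operation $c$. Then \stb\ is NP-hard on instances of some fixed arity.
\end{corollary}

\begin{proof}
We show that a tractable intersective class $T$ is contained in some $T_c$. Since $h(T)=1$, we may regard $T$ as a set of relations.

Suppose that $R,R'\in T$ are nonempty, disjoint and of the same arity. Each half of the scope is a backdoor of $(R\times R)\cup(R'\times R')$. This relation is thus in $T$, and so is its projection $R\cup R'$. Applying this observation twice gives
\[
(R'\times R\times R)\cup(R\times R'\times R)\cup(R\times R\times R')\in T .
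\]
Reading $R'$ as true and $R$ as false, this relation encodes positive 1-in-3-SAT, which is NP-hard~\cite{schaefer}. As $T$ is tractable, any two nonempty relations of $T$ with the same arity must therefore meet.

If $T$ has no nonempty relation of positive arity, we are done. Otherwise let $U\in T$ be a smallest nonempty unary relation, and pick $c\in U$. Every nonempty $R\in T$ of positive arity meets $\{(u,\ldots,u)\mid u\in U\}$. The first projection of this intersection is a nonempty subset of $U$ that belongs to $T$, so it equals $U$. Hence $(c,\ldots,c)\in R$, and $T\subseteq T_c$.\qed
\end{proof}

\section{Combined parameters: the Helly dichotomy}
\label{sec:helly}

We first restate the algorithm of~\cite[Theorem~3]{cch} in a form that we will reuse. A \emph{piece} is a constraint $(S,R)$ together with the restriction $\sigma$ of one of its tuples to a subset of $S$. The relation of the piece is $R[\sigma]$. A \emph{refutation} of $B\subseteq X$ is a set of pieces such that each $\sigma$ has domain $S\cap B$, the assignments $\sigma$ agree on common variables, and the relations form a language outside $T$. The variables of a refutation are those in the scopes of its pieces.

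A set with a refutation is not a backdoor. Conversely, if $B$ is not a backdoor, then some residual language contains an obstruction, and this gives a refutation with at most $h_r(T)$ pieces. Note also that a refutation of $B$ refutes every set that coincides with $B$ on the variables of the refutation.

Let $r\geq1$ and $h\geq h_r(T)$. The \emph{search tree} has the root $\emptyset$. At a node $B$ we choose a refutation of $B$ with at most $h$ pieces, if there is one. If there is one and $|B|<k$, the children of $B$ are the sets $B\cup\{x\}$, where $x\notin B$ is a variable of the refutation.

\begin{lemma}[after~\cite{cch}]
\label{lem:tree}
The search tree has at most $(k+1)(rh)^k$ nodes. Either one of its nodes is a backdoor, or every set of at most $k$ variables is refuted by one of the chosen refutations. If $T$ is recognizable in polynomial time, the tree can be built in time $(k+1)(rh)^kN^{O(h)}$.
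\end{lemma}

\begin{proof}
A node has at most $rh$ children. For a given $B$ there are at most $N$ pieces with the required domains, so a refutation can be sought by exhaustive search. Suppose that all nodes are refuted, and let $|B^*|\leq k$. Take a largest node $B\subseteq B^*$. No variable of its refutation lies in $B^*\setminus B$, since $B$ would then have a child inside $B^*$. So this refutation also refutes $B^*$.\qed
\end{proof}

\subsection{Hardness for all non-Helly classes}

A sublanguage of an obstruction is outside $T$ only when all the relations are present. If each relation has its own guard, the obstruction thus computes the conjunction of the guards. To test for a $k$-clique we need just $\binom k2$ guards. The cost of finding the obstruction, as well as its arity, can then be charged to the parameter.

\begin{theorem}
\label{thm:main}
Let $T$ be a composite class with decidable membership.
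\begin{enumerate}
\item[(i)] If $h(T)=\infty$, then \stb\ is coW[1]-hard for the parameter $k+r$.
\item[(ii)] If $h_\rho(T)=\infty$, then it is coW[1]-hard for the parameter $k$ on instances of arity at most $\rho+2$.
\end{enumerate}
In both cases, for every computable function $g$, hardness holds under the promise that the smallest backdoor has size at most $k$ or more than $g(k+r)$.
\end{theorem}

\begin{proof}
We reduce from the complement of \prob{Clique}. Let $(V,E)$ be a graph with $V\subseteq\N$, where $E$ is viewed as a symmetric irreflexive relation, and let $k\geq2$. Enumerate all languages until an obstruction $\Gamma$ with at least $\binom k2$ relations is found. In case (ii), enumerate only the languages of arity at most $\rho$. The search terminates, and its running time depends only on $k$. Choose distinct relations $R_{ij}\in\Gamma$ for $1\leq i<j\leq k$.

The instance $I$ has the selectors $Z=\{z_1,\ldots,z_k\}$. Each relation of $\Gamma$ is placed $L$ times, each time on fresh variables. The guard is $(z_i,z_j)\in E$ for the relation $R_{ij}$, and is trivial for the other relations. The arity $r$ of $I$ exceeds that of $\Gamma$ by at most two. It is computable from $k$ and does not depend on $L$, so we may set
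\[
L=1+\max\{k,\,g(k+r)\}.
\]
The construction takes FPT time, and the budget is $k$.

Suppose that the graph has no $k$-clique. Every $\alpha:Z\to\N$ violates the guard of some $R_{ij}$, so the language of $I_\alpha$ is a proper sublanguage of $\Gamma$. Thus $\emptyset$ is a backdoor of every $I_\alpha$. By Lemma~\ref{lem:guard}(a), $Z$ is a backdoor of $I$ of size $k$.

Suppose that $\alpha(z_1),\ldots,\alpha(z_k)$ form a clique. Then $\alpha$ satisfies all the guards. A set $B$ of fewer than $L$ variables misses, for each $R\in\Gamma$, one of the $L$ scopes on which $R$ is placed. After any assignment of $B\cap Y$, the language of $I_\alpha$ still contains $\Gamma$ and is therefore outside $T$. By Lemma~\ref{lem:guard}(b), $B$ is not a backdoor of $I$.\qed
\end{proof}

Combining this with Lemma~\ref{lem:tree} gives the dichotomy.

\begin{corollary}
\label{cor:dicho}
Assume FPT $\neq$ W[1], and let $T$ be a composite class recognizable in polynomial time. Then \stb\ is FPT in $k+r$ if and only if $h(T)$ is finite. It is FPT in $k$ for every fixed arity if and only if $h_\rho(T)$ is finite for every $\rho$.
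\end{corollary}

\begin{remark}
For idempotent classes, the hardness is not caused by empty residuals. Choose $t_{ij}\in R_{ij}$ and replace $E\times R_{ij}$ by
\[
(E\times R_{ij})\cup\big((D^2\setminus E)\times\{t_{ij}\}\big).
\]
An assignment $Z\to D$ that violates the guard now leaves a single tuple, so $Z$ is still a backdoor when there is no clique. When there is a clique and $|B|<L$, assign $B\cap Z$ according to the clique. Each copy of this constraint whose ordinary variables avoid $B$ still projects onto $R_{ij}$, so $B$ is not a backdoor.
\end{remark}

\subsection{A coW[1]-complete class}

The next result shows that the conclusion of Theorem~\ref{thm:main}(i) is optimal in two respects: coW[1] cannot be replaced by a larger class, and the arity cannot be fixed unless FPT = W[1].

\begin{theorem}
\label{thm:complete}
There is a tractable idempotent composite class $T$, recognizable in polynomial time and with $h(T)=\infty$, such that \stb\ is coW[1]-complete for the parameter $k+r$ and is FPT in $k$ for every fixed $r$.
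\end{theorem}

\begin{proof}
For $p\geq2$ and $i\in[p]$, let $b_{p,i}=2(p^2+i)+1$. These numbers are odd, pairwise distinct, and satisfy $b_{p,i}>2p$. Define
\[
f_{p,i}(x,y)=
\begin{cases}
1 & \text{if } x\in\{2,4,\ldots,2p\} \text{ and } y=b_{p,i},\\
x & \text{otherwise.}
\end{cases}
\]
For $l\in[p]$, let $g_{p,i,l}$ agree with $f_{p,i}$ except that $g_{p,i,l}(2l,b_{p,i})=0$. Call a relation \emph{basic} if it is preserved by $\min$ and by all the $g_{p,i,l}$. Let $T$ consist of the languages of basic relations that belong, for every $p\geq2$, to $T_{f_{p,i}}$ for some $i\in[p]$. This is a union of idempotent simple classes, one for each way of choosing $i$ for all $p$. It is tractable because min-closed languages are tractable~\cite{jc}.

\smallskip
\emph{Recognition.} If $b_{p,i}$ does not occur in $\Gamma$, then $f_{p,i}$ and all $g_{p,i,l}$ act on $\Gamma$ as the first projection. For each $b_{p,i}$ that occurs, we test $f_{p,i}$ and those $g_{p,i,l}$ for which $2l$ occurs. Any remaining $g_{p,i,l}$ agrees with $f_{p,i}$ on the values of $\Gamma$. Together with the test for $\min$, these polynomially many tests decide membership.

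\smallskip
\emph{Large obstructions.} Let $\mathbf a=(2,4,\ldots,2p)$, let $\mathbf b=(b_{p,i},\ldots,b_{p,i})$, and put
\[
R_{p,i}=\big(\{0,1\}^p\setminus\{(1,\ldots,1)\}\big)\cup\{\mathbf a,\mathbf b\}.
\]
This relation is min-closed, since its Boolean part is closed downwards and lies below $\mathbf a\leq\mathbf b$. The operations $f_{q,j}$ and $g_{q,j,l}$ with $(q,j)\neq(p,i)$ act on it as the first projection. So do $f_{p,i}$ and $g_{p,i,l}$, except on the pair $(\mathbf a,\mathbf b)$. On that pair, $g_{p,i,l}$ returns a Boolean tuple with one zero, and $f_{p,i}$ returns $(1,\ldots,1)$. Thus $R_{p,i}$ is basic and is preserved by every $f_{q,j}$ except $f_{p,i}$. It follows that $\{R_{p,1},\ldots,R_{p,p}\}$ is an obstruction. Hence $h(T)=\infty$, and Theorem~\ref{thm:main} gives coW[1]-hardness.

\smallskip
\emph{Bounded arity.} Let $t,t'$ be tuples of a basic relation of arity less than $p$. Some value $2l$ with $l\in[p]$ is absent from $t$, so $f_{p,i}(t,t')=g_{p,i,l}(t,t')$. The relation is therefore preserved by $f_{p,i}$. Consequently, a language of arity at most $r$ is outside $T$ if and only if
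\begin{quote}
$(*)$ it has a non-basic relation, or for some $p$ with $2\leq p\leq r$ it has relations $R_1,\ldots,R_p$, not necessarily distinct, such that $f_{p,i}$ does not preserve $R_i$ for any $i\in[p]$.
\end{quote}
So $h_r(T)\leq r$ for $r\geq1$, and Lemma~\ref{lem:tree} gives the claim for fixed $r$.

\smallskip
\emph{Membership in coW[1].} Let $r\geq 1$ and $q=(k+1)r^{2k+2}$. We claim that $I$ has no backdoor of size at most $k$ if and only if there are variables $x_1,\ldots,x_q$, not necessarily distinct, with the following property. For each $J\subseteq[q]$ with $|J|\leq k$, the set $\{x_j\mid j\in J\}$ has a refutation with at most $r$ pieces whose variables are among $x_1,\ldots,x_q$.

If there is no such backdoor, apply Lemma~\ref{lem:tree} with $h=r$ and list the variables of all the chosen refutations. Conversely, assume the property and let $|B|\leq k$. The set $B\cap\{x_1,\ldots,x_q\}$ has a refutation within $\{x_1,\ldots,x_q\}$, and this also refutes $B$. The claim follows.

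Now build a structure whose elements are the variables of $I$ and its at most $2^rN$ pieces. It has a unary predicate for the variables, and a binary predicate for the pairs of pieces that agree on common variables. For each $u\in[r]$ it has three predicates:
\begin{itemize}
\item $L_u(w)$: the scope of the piece $w$ has at least $u$ variables;
\item $P_u(w,x)$: the $u$-th variable of this scope is $x$;
\item $A_u(w)$: the $u$-th variable exists and is assigned by $w$.
\end{itemize}
Further unary predicates record whether the relation of a piece is basic, and whether it is preserved by $f_{p,i}$, for $p\leq r$. The structure is computable in FPT time. The property in the claim is expressed by
\[
\exists x_1\cdots\exists x_q\ \bigwedge_{J\subseteq[q],\ |J|\leq k}\ \exists w_1\cdots\exists w_r\ \varphi_J .
\]
Here the quantifier-free formula $\varphi_J$ says that the $x_j$ are variables, that $w_1,\ldots,w_r$ are pairwise agreeing pieces whose relations satisfy $(*)$, and that for all $s,u\in[r]$,
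\[
L_u(w_s)\rightarrow\bigvee_{j\in[q]}P_u(w_s,x_j)
\qquad\text{and}\qquad
A_u(w_s)\leftrightarrow\bigvee_{j\in J}P_u(w_s,x_j).
\]
This sentence is existential and is computable from $k$ and $r$. Hence the complement of \stb\ is in W[1].\qed
\end{proof}

\begin{corollary}
The following are equivalent: (a) for every tractable composite class $T$ with decidable membership and $h(T)=\infty$, \stb\ is W[1]-hard in $k+r$ under many-one FPT-reductions; (b) W[1] = coW[1].
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). By Theorem~\ref{thm:complete}, (a) gives W[1] $\subseteq$ coW[1], and taking complements gives equality.\qed
\end{proof}

\subsection{Hardness when obstructions can be built efficiently}

When large obstructions are cheap, we can afford a separate relation for each vertex of a graph. The choice of the backdoor and the choice of the selector values then act as two alternating quantifiers.

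\begin{theorem}
\label{thm:a2}
Let $T$ be an idempotent composite class recognizable in polynomial time, and fix $\rho$. Suppose that, given $p$, an obstruction of arity at most $\rho$ with at least $p$ relations can be computed in time $p^{O(1)}$. Then \stb\ is A[2]-hard for the parameter $k$ on instances of arity at most $\rho+2$.
\end{theorem}

\begin{proof}
Write $R[a]$ for the residual of $R$ when its first coordinate is set to $a$. We first turn any obstruction $\Gamma$ into one with the same number of relations such that
\begin{equation}
\label{eq:fragile}
(\Gamma\setminus\{R\})\cup\{R[a]\}\in T\qquad\text{for all } R\in\Gamma,\ a\in\N.
\end{equation}
Only the values $a$ that occur in $R$ need to be tested. If (\ref{eq:fragile}) fails for $R$ and $a$, replace $R$ by $R[a]$. The new language is outside $T$, so $R[a]\notin\Gamma\setminus\{R\}$ and the number of relations is unchanged. Removing $R[a]$ leaves $\Gamma\setminus\{R\}\in T$. Removing another relation $R'$ leaves a subset of $(\Gamma\setminus\{R'\})\cup\{R[a]\}$, which is in $T$ by idempotency. The new language is thus an obstruction. The sum of the arities decreases at each step, so the process takes polynomial time.

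We reduce from \prob{Clique Dominating Set}. Given a nonempty graph $(V,E)$ with $V\subseteq\N$ and parameters $\kappa,\ell$, put $k=(\ell+2)\kappa+\ell+1$. Compute an obstruction $\Gamma$ that satisfies (\ref{eq:fragile}) and is large enough to contain pairwise distinct relations $Q_{ij}$, for $1\leq i<j\leq\ell$, and $R_{v,i}$, for $v\in V$ and $i\in[\ell]$.

The selectors are $z_0,z_1,\ldots,z_\ell$. For each $v\in V$ and $c\in[\ell+2]$, create a tuple $Y_{v,c}$ of $\rho$ fresh ordinary variables. To place a relation \emph{firmly} means to place it $k+1$ times, each time on fresh variables. We place
\begin{itemize}
\item $Q_{ij}$ firmly, under the guard $(z_i,z_j)\in E$;
\item $R_{v,i}$ firmly, under the guard ``$z_i$ is a vertex not dominated by $v$'';
\item $R_{v,i}$ on an initial segment of $Y_{v,c}$, under the guard ``$z_0=c$ and $z_i$ is a vertex dominated by $v$'', for each $c\in[\ell+2]$;
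\item every other relation of $\Gamma$ firmly, under the trivial guard.
\end{itemize}

Let $H$ be a solution, and let $B$ consist of the first variables of all $Y_{v,c}$ with $v\in H$. We show that $B$ is a backdoor of every $I_\alpha$. If $\alpha(z_1),\ldots,\alpha(z_\ell)$ are not the vertices of an $\ell$-clique, some $Q_{ij}$ or $R_{v,i}$ is absent from $I_\alpha$. The language of $I_\alpha$ is then in $T$, and it remains so after any assignment by idempotency. Otherwise some $v\in H$ dominates some $\alpha(z_i)$. The relation $R_{v,i}$ then occurs at most once in $I_\alpha$, on a scope that meets $B$ exactly in its first variable. By (\ref{eq:fragile}) and idempotency, every assignment of $B$ leaves a language in $T$. Lemma~\ref{lem:guard}(a) now gives the backdoor $B\cup Z$, of size at most $k$.

Conversely, let $B$ be a backdoor of size at most $k$. Since $k<(\ell+2)(\kappa+1)$, there is a $c$ for which $H=\{v\mid B\text{ meets }Y_{v,c}\}$ has at most $\kappa$ elements. Suppose that no vertex of some clique $\{w_1,\ldots,w_\ell\}$ is dominated by $H$. Let $\alpha(z_0)=c$ and $\alpha(z_i)=w_i$. If $v$ dominates $w_i$, then $v\notin H$, so $R_{v,i}$ occurs in $I_\alpha$ on a scope disjoint from $B$. All other relations of $\Gamma$ occur firmly in $I_\alpha$, and so they also have a scope disjoint from $B$. This contradicts Lemma~\ref{lem:guard}(b). Hence $H$ is a solution.\qed
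\end{proof}

\begin{example}
For $a\in\N$, let $<_a$ be the order $a<_a a+1<_a\cdots<_a 0<_a\cdots<_a a-1$. Let $T$ be the class of languages that are max-closed for one of these orders. It is composite, idempotent and tractable~\cite{jc}. To recognize it, it suffices to try the values $a$ that occur in the language.

For $u\neq v$, the relation $M(u,v)=\{(u,v),(v,u),(v,v)\}$ is max-closed for $<_a$ exactly when $u<_a v$. Thus $M(i,i+1)$ excludes only $a=i+1$, while $M(p,0)$ requires $1\leq a\leq p$. Therefore
\[
\{M(0,1),\,M(1,2),\ldots,M(p-1,p),\,M(p,0)\}
\]
is an obstruction, and detection is A[2]-hard on instances of arity $4$. The hardness theorem of~\cite{cch} for non-Helly classes does not apply here, because $T$ is not domain-decomposable: $\{M(1,0)\}$ and $\{M(3,2)\}$ are in $T$ and have disjoint domains, but their union is not in $T$.
\end{example}

\subsection{Removing the arity from the parameter}

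For idempotent tractable classes, detection is W[2]-hard in $k$ alone~\cite[Theorem~2]{cch}. For some other classes, the Helly dichotomy holds even for this smaller parameter.

\begin{proposition}
\label{prp:perm}
Let $\pi$ be a polynomial-time computable permutation of $\N$ without fixed points, and let $T\subseteq T_\pi$ be a composite class recognizable in polynomial time. For the parameter $k$, \stb\ is FPT if $h(T)$ is finite and coW[1]-hard otherwise.
\end{proposition}

\begin{proof}
Hardness follows from Theorem~\ref{thm:main}, so let $h=h(T)$ be finite. Consider a constraint $c=(S,R)$ and a tuple $t\in R$. For $A\subseteq S$, let $\pi_A$ apply $\pi$ to the coordinates outside $A$. Call $A$ \emph{valid} if $\pi_A$ maps $R$ into itself, in which case it permutes $R$. If $B$ is a backdoor, then $B\cap S$ is valid. A valid set $A$ is the set of coordinates on which $t$ agrees with $\pi_A(t)\in R$, so the valid sets can be listed in polynomial time.

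Let $V_c$ be the union of the valid sets of size at most $k$. We claim that $|V_c|\leq k(1+\log_2|R|)$. If $V_c\neq\emptyset$, cover it by such sets $A_0,\ldots,A_q$, where each $A_i$ has a variable $x_i$ outside the earlier ones. The maps $\gamma_i=\pi_{A_0}\pi_{A_i}^{-1}$, for $i\in[q]$, permute $R$ and act on each coordinate as a power of $\pi$. On the coordinate $x_i$, the map $\gamma_i$ acts as $\pi$, and each $\gamma_j$ with $j<i$ acts as the identity. Take two distinct subsets of $[q]$, and let $i$ be the largest index on which they differ. The two corresponding products of the $\gamma_j$ act on $x_i$ as consecutive powers of $\pi$, so they send $t$ to different tuples. Hence $2^q\leq|R|$, which proves the claim.

In the search tree, branch only on the variables of the sets $V_c$, where $c$ ranges over the constraints of the chosen refutation. A backdoor of size at most $k$ meets the scope of $c$ inside $V_c$. As in Lemma~\ref{lem:tree}, a largest node contained in it cannot be refuted, and is therefore a backdoor. The tree has at most $(k+1)\big(hk(1+\log_2N)\big)^k$ nodes, which is at most $f(k)N$ for a computable $f$.\qed
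\end{proof}

For example, let $\pi$ exchange $2j$ and $2j+1$ for all $j$, and let $\mu(x,y,z)$ be $y$ if $y=z$ and $x$ otherwise. The class $T_\pi\cap T_\mu$ is tractable~\cite{jcg} and has Helly number $1$. Detection is FPT in $k$, although it is NP-hard by Corollary~\ref{cor:const}.

\section{Related work}
\label{sec:related}

Composite classes, the Helly number and the algorithmic half of Corollary~\ref{cor:dicho} are due to Carbonnel, Cooper and Hebrard~\cite{cch}. Their Theorem~4 is, to our knowledge, the most general earlier lower bound for $k+r$. It gives W[2]-hardness for classes that are idempotent, value-renamable, domain-decomposable and not $1$-Helly. Theorem~\ref{thm:main} needs none of the three closure assumptions, and Theorem~\ref{thm:complete} shows that W[2]-hardness cannot hold in this generality unless W[2] $\subseteq$ coW[1]. Likewise, Corollary~\ref{cor:const} extends their Theorem~1 beyond idempotent classes. Where their results apply they give better bounds on the arity: their Theorem~1 holds for binary instances, and their Theorem~4 does not add two to the arity.

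Gaspers et al.~\cite{gmosz} proved that detection is FPT in $k+r+d$ for a wide family of classes defined by polymorphisms, and that it becomes hard for specific classes when $d$ or $r$ is dropped. In view of their algorithm, the unbounded domain of our selectors is essential. Ganian, Ramanujan and Szeider~\cite{grs} treat scattered classes built from finitely many finite languages. The area is surveyed in~\cite{gos}.

Variables that switch between subinstances are a familiar device. They appear in the opening example of~\cite{gmosz}, and Bilyk et al.~\cite{bmss} use selectors to prove hardness of backdoor detection for SAT and bounded treewidth. What we add is their use with an arbitrary obstruction, about which nothing but minimality is known.

\section{Conclusion}

For composite classes recognizable in polynomial time, we have determined when backdoor detection is FPT in $k+r$ and when it is FPT in $r$. Unless FPT = W[1], the first happens exactly for the classes with a finite Helly number. Unless P = NP, the second happens exactly for the intersective classes. On the hard side of the first dichotomy the complexity varies, as some classes are coW[1]-complete and others are A[2]-hard.

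Two questions remain. We do not have a complete classification for the parameter $k$ alone, where Proposition~\ref{prp:perm} shows that non-idempotent classes behave differently. Also, for one prescribed arity $r$, our results leave open the classes for which $h_r(T)$ is infinite but $h_{r-2}(T)$ is finite.

\begin{thebibliography}{99}

\bibitem{bmss}
Bilyk, O., Munduzbaev, A., Sharma, R., Siam, M.: Strong backdoor to forests is FPT: tight linear-time FPT for essentially general SAT. arXiv:2611.12321 (2026)

\bibitem{cch}
Carbonnel, C., Cooper, M.C., Hebrard, E.: On backdoors to tractable constraint languages. In: Proc. CP 2014. arXiv:1404.3675

\bibitem{fg}
Flum, J., Grohe, M.: Parameterized Complexity Theory. Springer (2006)

\bibitem{grs}
Ganian, R., Ramanujan, M.S., Szeider, S.: Discovering archipelagos of tractability for constraint satisfaction and counting. ACM Trans. Algorithms 13(2) (2017)

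\bibitem{gmosz}
Gaspers, S., Misra, N., Ordyniak, S., Szeider, S., \v{Z}ivn\'y, S.: Backdoors into heterogeneous classes of SAT and CSP. J. Comput. Syst. Sci. 85, 38--56 (2017)

\bibitem{gos}
Gaspers, S., Ordyniak, S., Szeider, S.: Backdoor sets for CSP. In: The Constraint Satisfaction Problem: Complexity and Approximability. Dagstuhl Follow-Ups 7, 137--157 (2017)

\bibitem{jcg}
Jeavons, P., Cohen, D., Gyssens, M.: Closure properties of constraints. J. ACM 44(4), 527--548 (1997)

\bibitem{jc}
Jeavons, P., Cooper, M.C.: Tractable constraints on ordered domains. Artif. Intell. 79(2), 327--339 (1995)

\bibitem{kstw}
Khanna, S., Sudan, M., Trevisan, L., Williamson, D.P.: The approximability of constraint satisfaction problems. SIAM J. Comput. 30(6), 1863--1920 (2001)

\bibitem{kw}
Kratsch, S., Wahlstr\"om, M.: Preprocessing of Min Ones problems: a dichotomy. In: Proc. ICALP 2010. arXiv:0910.4518

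\bibitem{schaefer}
Schaefer, T.J.: The complexity of satisfiability problems. In: Proc. STOC 1978, 216--226

\bibitem{wgs}
Williams, R., Gomes, C.P., Selman, B.: Backdoors to typical case complexity. In: Proc. IJCAI 2003, 1173--1178

\end{thebibliography}

\end{document}
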